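# Bandits with Preference Feedback from a Population: A Welfare Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference data usually come from many people who disagree, and a natural target is their average utility, or welfare. If each person answers one anonymous comparison, welfare cannot be identified on a finite set of alternatives. We show that continuous domains behave differently, and we determine the minimax rates up to logarithmic factors. Each respondent follows the Bradley–Terry model with a personal utility of Hölder smoothness $\nu$ on $[0,1]^d$, drawn from an arbitrary unknown distribution. Welfare differences are identifiable for $\nu>1/3$ and are not for $\nu<1/3$. For $\nu\ge1$, finding an $\epsilon$-optimal action takes $\tilde\Theta(\epsilon^{-2-d/\nu})$ comparisons, the same rate as with noisy numerical ratings. In the same range, the minimax cumulative regret is $\tilde\Theta\big(T^{\frac{\nu+d}{2\nu+d}}+T^{\frac{2\nu+1}{3\nu+1}}\big)$, where the second term is the price of disagreement. One algorithm attains both rates without knowing the link function. The upper bounds carry over to Matérn kernels, where the sample complexity exponent is again optimal.

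## 1 Introduction

Systems that learn from pairwise comparisons rarely serve one person. A language model or a recommender is tuned on answers from a large pool of people, who disagree and who often cannot be tracked from one question to the next. The theory of utility-based preference optimization usually assumes that a single utility lies behind all answers. Pásztor et al. (2024) developed this theory for kernelized utilities, and left open its extension to welfare when feedback has several sources.

We formalize that question with minimal information about the sources. Every comparison goes to a fresh person, the agent sees one bit, and the goal is to maximize average utility. On finite domains this is impossible, because a vote does not reveal how strongly it is felt. Fitting a single Bradley–Terry model ranks actions by Borda score (Siththaranjan et al., 2024). In the worst case every method loses a constant fraction of the optimal welfare, even with unlimited data (Gölz et al., 2025).

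A continuous domain offers a way around this. When two actions are close, nobody feels strongly about them, and the vote share is nearly linear in the welfare difference. Such differences can be added along a path. However, short steps amplify the noise, long steps bring back the bias, and a path between two good actions may cross a region of bad ones. We determine what these obstacles cost.

**Contributions.**

- We show that $1/3$ is the critical smoothness for identifying welfare from anonymous comparisons.
- We construct confidence intervals for welfare differences that are valid for every population. With step size $h$ and $\nu\ge1$, their bias is $O(h^{2\nu})$, although the utilities have only $\nu$ derivatives.
- We give an algorithm, ArcElim, that attains the rates below, and we prove matching lower bounds.
- For Matérn kernels, we show that optimizing the welfare of an arbitrary population has the same sample complexity exponent as optimizing for one person.

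| Setting | Simple regret | Cumulative regret |
|---|---|---|
| Comparisons, $\nu<1/3$ | $1$ | $T$ |
| Comparisons, $1/3<\nu\le1$ | $T^{-\frac{\nu}{2\nu+d}}+T^{-\frac{3\nu-1}{6\nu}}$ | $T^{\frac{\nu+d}{2\nu+d}}+T^{\frac{6\nu}{9\nu-1}}$ |
| Comparisons, $\nu\ge1$ | $T^{-\frac{\nu}{2\nu+d}}$ | $T^{\frac{\nu+d}{2\nu+d}}+T^{\frac{2\nu+1}{3\nu+1}}$ |
| Noisy ratings (known) | $T^{-\frac{\nu}{2\nu+d}}$ | $T^{\frac{\nu+d}{2\nu+d}}$ |

*Table 1: Minimax welfare regret over Hölder classes, up to logarithmic factors.*

## 2 Related Work

For one kernelized utility, Pásztor et al. (2024) prove regret $O(\gamma_T\sqrt T)$, where $\gamma_T$ is the information gain. Kayal et al. (2025) improve this to $\tilde O(\sqrt{\gamma_TT})$. Recent work treats Lipschitz utilities (Sharma et al., 2026) and general utility classes (Ben Yahmed et al., 2026). Models without a common utility typically target a von Neumann winner (Dudík et al., 2015). That notion depends only on win rates and need not maximize welfare.

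The loss of welfare caused by ordinal information is known as distortion (Procaccia and Rosenschein, 2006). Gölz et al. (2025) study it for a population of Bradley–Terry respondents over finitely many alternatives. We use their response model and objective, on a continuous domain.

The idea of using small differences is old. Edgeworth (1881) proposed barely perceptible increments as the unit for adding utilities across people; Argenziano and Gilboa (2019) give a modern treatment. The closest identification result we know is that of Fox et al. (2012). They recover the distribution of *linear* utilities in a mixed logit model by differentiating choice probabilities at the origin. For a single utility, Yue and Joachims (2009) estimate gradients from nearby duels. To our knowledge, neither the smoothness threshold nor the minimax rates for a nonparametric population were known.

With numerical feedback, local polynomial methods attain the last row of Table 1 (Liu et al., 2021), and bump functions give matching lower bounds (Scarlett et al., 2017). We use both ideas, together with barycentric spanners (Awerbuch and Kleinberg, 2008) and the Yomdin–Gromov parametrization (Gromov, 1987; Burguet, 2008). Having to play bad actions in order to compare good ones is familiar from partial monitoring (Bartók et al., 2014). The exponent $1/3$ arises from cubed increments, as it does in Onsager's conjecture on turbulence (Constantin et al., 1994). One of our hard instances is inspired by the cascade example of Eyink (1994).

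## 3 Problem Setting

The action set is $\mathcal X=[0,1]^d$ with the maximum norm. Fix $\nu>0$ and $B\ge1$, and let $q=\lceil\nu\rceil-1$. The Hölder ball $\mathcal F_\nu(B)$ consists of functions whose partial derivatives of orders $0,\dots,q$ are bounded by $B$, and whose derivatives of order $q$ are $(\nu-q)$-Hölder with constant $B$. If $P_x$ is the degree-$q$ Taylor polynomial of $f\in\mathcal F_\nu(B)$ at $x$, then
$$|f(x')-P_x(x')|\le C_{\rm T}\|x'-x\|^\nu,\qquad |f(x')-f(x)|\le C_{\rm T}\|x'-x\|^{\min(\nu,1)}.\tag{1}$$
Here and below, constants $c,C,C_{\rm T},\dots$ depend only on $\nu,d,B$. The notation $\tilde O$ also hides logarithmic factors.

A *population* is an unknown probability measure $\pi$ on $\mathcal F_\nu(B)$. In round $t$ the agent chooses $x_t,x_t'\in\mathcal X$, and an independent utility $f_t\sim\pi$ is drawn. The agent observes only
$$y_t\sim\mathrm{Bernoulli}\big(s(f_t(x_t)-f_t(x_t'))\big),\qquad s(v)=(1+e^{-v})^{-1}.$$
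The *welfare* is $W(x)=\mathbb E_{f\sim\pi}f(x)$. It also belongs to $\mathcal F_\nu(B)$. With $\Delta(x)=\max W-W(x)$, the cumulative regret is
$$R(T)=\sum_{t=1}^T\frac{\Delta(x_t)+\Delta(x_t')}{2},$$
and the simple regret of a final recommendation $\hat x$ is $\Delta(\hat x)$. When $\pi$ is a point mass, $R(T)$ is equivalent up to constants to the dueling regret of Pásztor et al. (2024).

It is convenient to center the link. Define
$$S(v)=4s(v)-2=v-\frac{v^3}{12}+O(v^5),\qquad D(x,x')=\mathbb E_{f\sim\pi}S\big(f(x)-f(x')\big).$$
Then $4y_t-2\in\{-2,2\}$ has conditional mean $D(x_t,x_t')$, so the data depend on $\pi$ only through $D$.

To see the difficulty, consider two actions. Let a fraction $p$ of people have utility difference $1$ and the rest have difference $-3$, where $pS(1)=(1-p)S(3)$. The vote is tied. The welfare difference is negative, since $S(3)<3S(1)$. Negating all utilities reverses the welfare order and leaves the vote tied.

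For $\nu>1/3$, our rates are expressed through
$$\beta=\min\{2\nu,\,3\nu-1\},\qquad\alpha=\frac2\beta,\qquad p_{\rm S}=2+\max\Big\{\frac d\nu,\alpha\Big\},\qquad p_{\rm C}=2+\max\Big\{\frac d\nu,1+\alpha\Big\}.$$
We also set $m=\lceil(\nu+1)^2\rceil$.

The upper bounds use only that $S$ is odd, that $S'(0)=1$, and that its first $m+1$ derivatives are bounded by a known constant. They therefore hold even when each person has a different, unknown link with these properties. The condition $S'(0)=1$ fixes the unit in which utilities are compared across people.

## 4 Recovering Welfare from Nearby Comparisons

We begin with the simplest estimator, which already settles identifiability for $\nu>1/3$. An *arc* is a Lipschitz map $\xi:\mathbb R\to\mathcal X$ that is constant on $(-\infty,0]$ and on $[1,\infty)$. Given an arc and $f\in\mathcal F_\nu(B)$, write
$$g=f\circ\xi,\qquad G=g(1)-g(0),\qquad\Psi(u)=\int_{\mathbb R}S\big(g(t+u)-g(t)\big)\,dt\quad(u\ge0).$$
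The integrand vanishes outside $[-u,1]$.

**Proposition 1 (Identification).** *If $\xi$ is $\lambda$-Lipschitz and $0<h\le1$, then*
$$|\Psi(h)/h-G|\le Ch^{-1}(\lambda h)^{3\min(\nu,1)}.$$
*Consequently, if $\nu>1/3$, every population satisfies*
$$W(\xi(1))-W(\xi(0))=\lim_{h\to0}\frac1h\int_{\mathbb R}D\big(\xi(t+h),\xi(t)\big)\,dt.$$

*Proof.* Since $g$ is constant on both half-lines, $\int(g(t+h)-g(t))\,dt=hG$. The inequality $|S(v)-v|\le C|v|^3$ gives
$$|\Psi(h)/h-G|\le\frac Ch\int_{-h}^1|g(t+h)-g(t)|^3\,dt.\tag{2}$$
Apply (1) for the first claim. Average over $f\sim\pi$ for the second. ∎

For $\nu\ge1$ this estimator has bias $O(h^2)$. Optimal rates require using the remaining smoothness.

## 5 Main Results: Welfare Optimization with Preference Feedback

### 5.1 Confidence Intervals for Welfare Differences

Call an arc *regular of scale* $r\in(0,1]$ if it is $C^m$ and satisfies two conditions:

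1. $\|\xi^{(i)}\|_\infty\le Lr$ for $1\le i\le m$.
2. $\int|(P\circ\xi)'|\le L\sup|P\circ\xi|$ for every polynomial $P$ of degree at most $q(q+2)$.

Here $L=L(\nu,d)$ is a constant large enough for the next example and for Lemma 4. Fix a smooth function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and increases strictly in between. If $\|x-x'\|\le r$, the *straight arc* $x+\chi(t)(x'-x)$ is regular of scale $r$.

A *comparison rule* on $\xi$ is a finite signed measure $w$ on pairs of points of the arc. Its *weight* $\|w\|$ is its total variation, and its *bias* is
$$\sup_{f\in\mathcal F_\nu(B)}\Big|\int S\big(f(x)-f(x')\big)\,dw(x,x')-\big(f(\xi(1))-f(\xi(0))\big)\Big|.$$

**Theorem 2 (Comparison rules).** *Let $\nu>1/3$. On every regular arc of scale $r$, and for every $0<\epsilon\le r^\nu$, there is a comparison rule with bias at most $\epsilon$ and*
$$\|w\|^2\le C\,(r^\nu/\epsilon)^\alpha.$$

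**Proof sketch.** For $\nu\le1$, Proposition 1 suffices. For $\nu>1$ we estimate $\Psi'(0)$ by Richardson extrapolation. Translation invariance of the integral lets us place half of a high-order difference on each of the two compared actions. This suppresses every term that is smooth in at least one action. What remains is quadratic in the rough part of $f$, and it gains one more power of $h$ from $S''(0)=0$. A separate interpolation rule handles very short arcs. Appendix A gives the full proof.

The bias is controlled for each person, and hence for any mixture of people.

**Corollary 3 (Welfare confidence intervals).** *In the setting of Theorem 2, $C(r^\nu/\epsilon)^\alpha\epsilon^{-2}\log(2/\delta)$ comparisons between points of the arc suffice to estimate $W(\xi(1))-W(\xi(0))$ within $2\epsilon$, with probability at least $1-\delta$.*

*Proof.* Draw $n$ independent pairs from $|w|/\|w\|$ and query them. Average the values $\|w\|\frac{dw}{d|w|}(x,x')(4y-2)$. These are bounded by $2\|w\|$, and their mean $\int D\,dw$ is within $\epsilon$ of the target. Apply Hoeffding's inequality with $n=\lceil8\|w\|^2\epsilon^{-2}\log(2/\delta)\rceil$. ∎

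### 5.2 Action Selection Strategy

To keep regret low, arcs should stay among good actions. These can form curved or disconnected sets, so straight arcs are not enough. The following lemma, proved in Appendix B, supplies the arcs we need.

**Lemma 4 (Hubs).** *Let $Q\subseteq\mathcal X$ be a closed cube of side $r$. Let $A\subseteq Q$ be nonempty and defined by non-strict polynomial inequalities, whose number and degrees are bounded in terms of $\nu$ and $d$. Then $A$ contains at most $C$ points, called hubs, such that every point of $A$ is reached from some hub by a regular arc of scale $r$ inside $A$.*

We also use *nodes*. Let $V$ be an $n$-dimensional space of continuous functions on a compact set $A$. There are points $z_1,\dots,z_n\in A$ and functions $\ell_1,\dots,\ell_n\in V$ such that
$$|\ell_i|\le1\quad\text{and}\quad v=\sum_iv(z_i)\ell_i\quad\text{on }A,\text{ for all }v\in V.\tag{3}$$
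To obtain them, take a basis $(v_k)$, maximize $|\det(v_k(z_i))|$, and apply Cramer's rule.

Let $\mathcal P$ be the space of polynomials of degree at most $q$, and let $n_0=\dim\mathcal P$. Put $C_0=n_0+(n_0+1)C_{\rm T}$, and let $b\ge2$ be the least integer with $b^\nu\ge4C_0+1$. Define $r_j=b^{-j}$ and $\epsilon_j=r_j^\nu$. Let $\mathcal Q_j$ be the grid of closed cubes of side $r_j$.

> **Algorithm 1: ArcElim**
>
> **Input** $\epsilon,\delta\in(0,1)$. Let $J$ be the least integer with $(4C_0+1)\epsilon_J\le\epsilon$. Set $\mathcal M_0=\mathcal X$ and $Z_0=\{0\}$.
>
> **For** $j=1,\dots,J$:
>
> 1. For each $Q\in\mathcal Q_j$ that meets $\mathcal M_{j-1}$, choose nodes $z_{Q,k}$ and polynomials $\ell_{Q,k}\in\mathcal P$ satisfying (3) for the restriction of $\mathcal P$ to $Q\cap\mathcal M_{j-1}$.
> 2. Reach each node from a hub in $Z_{j-1}$. For $0\le i\le j-2$, reach each point of $Z_{i+1}$ from a hub in $Z_i$. An arc leaving $Z_i$ has *level* $i$, and is chosen regular of scale $r_i$ and inside $\mathcal M_i$.
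> 3. Estimate the welfare difference along every arc within $\epsilon_j/j$ by Corollary 3, splitting failure probability $\delta/J$ evenly among the arcs. For each node $z$, let $\hat W(z)$ be the sum of the $j$ estimates leading from $0$ to $z$.
> 4. Set $\hat W_Q=\sum_k\hat W(z_{Q,k})\ell_{Q,k}$ and
> $$H_Q=\Big\{x\in Q:\ \max_k|\ell_{Q,k}(x)|\le1,\ \ P(x)=\sum_kP(z_{Q,k})\ell_{Q,k}(x)\ \ \forall P\in\mathcal P\Big\}.$$
> With $\hat W^\star=\max_Q\max_{H_Q}\hat W_Q$, define
> $$\mathcal M_{j,Q}=\{x\in H_Q:\hat W_Q(x)\ge\hat W^\star-(2C_0+1)\epsilon_j\},\qquad\mathcal M_j=\bigcup_Q\mathcal M_{j,Q}.$$
> 5. If $\mathcal M_j\not\subseteq\mathcal M_{j-1}$, stop and return any action. Otherwise let $Z_j$ collect the hubs of the nonempty sets $\mathcal M_{j,Q}$.
>
> **Return** any $\hat x\in\mathcal M_J$, and play $(\hat x,\hat x)$ in all remaining rounds.

Arcs of level $0$ are straight. The identities defining $H_Q$ need only be imposed on monomials, so Lemma 4 applies to every nonempty $\mathcal M_{j,Q}$ and provides the other arcs. Coarse arcs may cross deep valleys, but there are few of them. Fine arcs are numerous, but they stay near the optimal welfare.

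**Theorem 5 (Upper bounds).** *Let $\nu>1/3$. ArcElim returns after $\tilde O(\epsilon^{-p_{\rm S}})$ comparisons. For every population, with probability at least $1-\delta$, it incurs regret $\tilde O(\epsilon^{1-p_{\rm C}})$ during these comparisons, and $\Delta(\hat x)\le\epsilon$. Given a horizon $T$, tuning $\epsilon$ for the respective criterion yields*
$$\mathbb E\,\Delta(\hat x)=\tilde O(T^{-1/p_{\rm S}}),\qquad\mathbb E\,R(T)=\tilde O(T^{1-1/p_{\rm C}}).$$

The proof is in Appendix B.

### 5.3 Lower Bounds

**Theorem 6 (Lower bounds).** *There is $B_0=B_0(\nu)$ such that, for $B\ge B_0$ and all large $T$, every algorithm satisfies the following.*

1. *If $\nu>1/3$, then $\sup_\pi\mathbb E\,\Delta(\hat x)\ge cT^{-1/p_{\rm S}}$ and $\sup_\pi\mathbb E\,R(T)\ge cT^{1-1/p_{\rm C}}$.*
2. *If $\nu=1/3$, these suprema are at least $c/\log T$ and $cT/\log T$.*
3. *If $\nu<1/3$, they are at least $c$ and $cT$. Moreover, there are two populations with the same $D$ and disjoint sets of welfare maximizers.*

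**Proof sketch.** Rapid personal fluctuations in utility average to zero in the welfare, but they affect votes through the curvature of the link. We arrange for them to cancel a welfare slope of order $h^\beta$, leaving a trace of only $O(h^{\beta+1})$ in any comparison. We then place this slope in a valley between two peaks. Deciding which peak is higher takes order $h^{-2\beta-2}$ comparisons in the valley, each with constant regret. Appendix C gives the full proof.

Theorems 5 and 6 establish the first three rows of Table 1. For $\nu\ge1$, disagreement leaves the cumulative regret exponent unchanged exactly when $d\ge\nu+1$.

### 5.4 Kernelized Utilities

**Corollary 7.** *Consider populations supported on the ball of radius $B$ in the RKHS of a fixed Matérn kernel with non-integer smoothness $\nu>0$.*

1. *The minimax simple regret is $\tilde\Theta(T^{-\nu/(2\nu+d)})$.*
2. *The minimax cumulative regret is $\tilde O\big(T^{\frac{\nu+d}{2\nu+d}}+T^{\frac{2\nu+1}{3\nu+1}}\big)$. This is tight up to logarithms when $d\ge\nu+1$.*
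3. *If $B$ is large enough, the minimax cumulative regret is $\Omega(T^{2/3})$.*

*For integer $\nu$, the same statements hold with an extra factor $T^{o(1)}$ in the upper bounds.*

The proof is in Appendix D. There is no threshold at $1/3$ here, because a function of bounded RKHS norm cannot be maximally rough everywhere along a line.

**Comparison to prior work.** For a single utility, the Matérn regret bound of Kayal et al. (2025) is $\tilde O(T^{(\nu+d)/(2\nu+d)})$. Corollary 7 obtains this exponent for arbitrary populations when $d\ge\nu+1$, and obtains their sample complexity exponent in every dimension. Part 3, applied with large $\nu$, shows that no general guarantee of the form $\mathrm{poly}(\gamma_T)\sqrt T$ extends to populations. This includes the guarantee of Pásztor et al. (2024).

## 6 Conclusion

One anonymous bit per person suffices to maximize average utility, provided that actions can be varied continuously and utilities have smoothness above $1/3$. For Lipschitz or smoother utilities, the number of people required is the same as with noisy ratings, up to logarithms. The remaining price of disagreement is the regret paid for crossing valleys.

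The results are statistical. We do not bound the running time of ArcElim, and the constants grow quickly with $d$ and $\nu$. The exponents are exact for Hölder classes. For Matérn balls with $d<\nu+1$, our bounds on cumulative regret do not match, and the exact exponent remains open.

## A Proofs for Comparison Rules

Fix a regular arc $\xi$ of scale $r$ and a utility $f\in\mathcal F_\nu(B)$. Let $g,G,\Psi$ be as in Section 4. The rules constructed below do not depend on $f$.

**Lemma 8 (Extrapolation).** *Let $\nu>1$ and $0<h\le1$. There is a rule with weight at most $C/h$ and bias at most $C_1(h^{m-1}+r^{2\nu+1}h^{2\nu})$.*

*Proof.* Choose $c_0,\dots,c_{2m-1}$ such that $\sum_kc_kP(k)=P'(0)$ for all univariate polynomials of degree below $2m$. Put
$$\Lambda_h=\frac1h\sum_{k=0}^{2m-1}c_k\Psi(kh).$$
Each $\Psi(kh)$ integrates comparisons on the arc over $t\in[-2m,1]$. Hence $\Lambda_h$ is the value of a rule with weight at most $C/h$. By Proposition 1, $\Lambda_h\to\sum_kc_kkG=G$ as $h\to0$.

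**Step 1: Reduction to differences.** Write $\Lambda_{2h}-\Lambda_h=h^{-1}\sum_{i=0}^{4m-2}e_i\Psi(ih)$, where the $e_i$ depend only on $m$. For every polynomial $P$ of degree below $2m$,
$$\sum_ie_iP(i)=\tfrac12\sum_kc_kP(2k)-\sum_kc_kP(k)=0.$$
Thus $(1-Z)^{2m}$ divides $\sum_ie_iZ^i$. It follows that $h(\Lambda_{2h}-\Lambda_h)$ is a fixed linear combination of the quantities
$$E_i=\sum_{k,l=0}^m(-1)^{k+l}\binom mk\binom ml\Psi\big((i+k+l)h\big),\qquad0\le i\le2m-2.$$
Set $F(a,a')=S(g(a)-g(a'))$. Shifting the integration variable in each term gives
$$E_i=\int\sum_{k,l=0}^m(-1)^{k+l}\binom mk\binom mlF\big(t+(i+k)h,\ t-lh\big)\,dt.\tag{4}$$
The integrand vanishes outside $[-3m,1+m]$. It is an $m$-th difference in each argument of $F$.

**Step 2: Bounding the integrand.** Fix $t$, and let $\bar g=P_{\xi(t)}\circ\xi$ and $e=g-\bar g$. The first $m$ derivatives of $\bar g$ are bounded by $Cr$. For $a,a'$ within $3mh$ of $t$, this and (1) give
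$$|e(a)|,|e(a')|\le C(rh)^\nu\le Crh,\qquad v:=\bar g(a)-\bar g(a')=O(rh).$$
Since $|S''(u)|\le C|u|$ for all $u$, Taylor's theorem yields
$$F(a,a')=S(v)+S'(v)e(a)-S'(v)e(a')+O\big((rh)^{2\nu+1}\big).$$
For fixed $a$, the first two terms have bounded $m$-th derivative in $a'$. Their $m$-th difference in $a'$ is therefore $O(h^m)$. For fixed $a'$, the same holds for the third term as a function of $a$. So the integrand in (4) is $O(h^m+(rh)^{2\nu+1})$.

**Step 3: Summation.** We have shown that $|\Lambda_{2h}-\Lambda_h|\le C(h^{m-1}+r^{2\nu+1}h^{2\nu})$. Apply this at $h/2,h/4,\dots$ and sum the geometric series to bound $|\Lambda_h-G|$. ∎

**Lemma 9 (Interpolation).** *Let $\nu>1$. There is a rule with weight at most $C$ and bias at most $C_2r^{\nu+2}$.*

*Proof.* Let $x_0=\xi(0)$ and $x_1=\xi(1)$. Let $V$ be the restriction to the arc of the polynomials of degree at most $q(q+2)$, and take $z_i,\ell_i$ from (3). For a function $H$ on pairs of points of the arc, define
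$$\Lambda H=\sum_{i,k}H(z_i,z_k)\int(\ell_i\circ\xi)'(\ell_k\circ\xi)\,dt.$$
By the second regularity condition, each integral is at most $L$ in absolute value. If $H\in V\otimes V$, then (3) implies
$$\Lambda H=\int\partial_aH(\xi(a),\xi(t))\big|_{a=t}\,dt.\tag{5}$$
Define the rule by
$$\int H\,dw=H(x_1,x_0)+\Lambda\tilde H,\qquad\tilde H(x,x')=H(x,x')-H(x,x_0)+H(x',x_0).$$
Its weight is at most $1+3L(\dim V)^2$.

Let $N(v)=S(v)-v$, and let $N_0$ be its Taylor polynomial of degree $q+2$ at zero. Put $\Pi(x,x')=N_0(P_{x_0}(x)-P_{x_0}(x'))$, which lies in $V\otimes V$. On the arc, the increments of $f$ and $P_{x_0}$ are $O(r)$ and differ by $O(r^\nu)$. We also have $|N'(v)|\le Cv^2$ and $|N(v)-N_0(v)|\le C|v|^{q+3}$, with $q+3\ge\nu+2$. Therefore
$$S\big(f(x)-f(x')\big)=\big[f(x)-f(x')\big]+\Pi(x,x')+O(r^{\nu+2}).$$

For $H=f(x)-f(x')$ we have $\tilde H=0$, so the rule returns $G$. For $H=\Pi$, the identities $N_0(0)=N_0'(0)=0$ and (5) give
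$$\Lambda\tilde\Pi=-\int\frac{d}{dt}\Pi(\xi(t),x_0)\,dt=-\Pi(x_1,x_0),$$
so the rule returns zero. The remainder contributes $O(\|w\|r^{\nu+2})$. ∎

**Proof of Theorem 2.** Take $h=c(\epsilon/r^\nu)^{1/\beta}$ with $c\le1$ sufficiently small. Any rule of weight at most $C/h$ satisfies the claimed weight bound.

If $\nu\le1$, use the rule whose value is $\Psi(h)/h$. Its weight is at most $2/h$. By Proposition 1, its bias is at most $Cr^{3\nu}h^{3\nu-1}\le Cc^\beta\epsilon\le\epsilon$.

If $\nu>1$ and $\epsilon\ge C_2r^{\nu+2}$, use Lemma 9.

Otherwise $\nu>1$ and $h\le c(C_2r^2)^{1/(2\nu)}\le r^{1/\nu}$. Since $m-1\ge\nu^2+2\nu$, we get $h^{m-1}\le r^\nu h^{2\nu}$. The rule of Lemma 8 then has bias at most $2C_1r^\nu h^{2\nu}=2C_1c^{2\nu}\epsilon\le\epsilon$. ∎

## B Proofs for ArcElim

A semialgebraic set has *complexity at most $n$* if it is a Boolean combination of at most $n$ sign conditions on polynomials of degree at most $n$. The coefficients are unrestricted. The complexity of a map is that of its graph. We use the following published result.

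**Yomdin–Gromov algebraic lemma** (Gromov, 1987; Burguet, 2008). *For all $d,m,n$ there is $N$ with the following property. Every nonempty compact semialgebraic set $A\subset(0,1)^d$ of complexity at most $n$ is the union of the images of at most $N$ continuous maps $\phi_i:[0,1]^l\to A$, where $l=\dim A$. Each $\phi_i$ is semialgebraic of complexity at most $N$. On $(0,1)^l$ it is $C^m$, with all partial derivatives up to order $m$ bounded by $1$.*

**Proof of Lemma 4.** Rescale $Q$ to $[1/4,3/4]^d$, apply the algebraic lemma, and scale back. The resulting maps have derivatives of orders $1,\dots,m$ bounded by $2r$. Let $o$ be the center of $[0,1]^l$, and take the points $\phi_i(o)$ as hubs. For $x=\phi_i(z)$, define
$$\xi(t)=\phi_i\big(o+\chi(t)(z-o)\big).$$
For $t<1$ the argument lies in the open cube, so the chain rule bounds the first $m$ derivatives of $\xi$ by $Lr$. These derivatives tend to zero as $t\uparrow1$, because those of $\chi$ do. Hence $\xi$ is $C^m$ and satisfies the first regularity condition.

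Let $P$ have degree at most $q(q+2)$. By the Tarski–Seidenberg theorem, $\tau\mapsto P(\phi_i(o+\tau(z-o)))$ is a continuous semialgebraic function of bounded complexity. Thus $[0,1]$ splits into a bounded number of intervals on which it is monotone. Its total variation is then at most a constant times its supremum norm. Composing with the monotone function $\chi$ preserves both quantities, which gives the second condition. ∎

**Proof of Theorem 5.** The arcs of a phase are fixed before its data are drawn. By Corollary 3 and a union bound, all arc estimates have their prescribed accuracy with probability at least $1-\delta$. We work on this event.

**Step 1: Validity of the active sets.** We show by induction that, for $j\ge1$,
$$\{\Delta\le\epsilon_j\}\subseteq\mathcal M_j\subseteq\{\Delta\le(4C_0+1)\epsilon_j\}.\tag{6}$$
The left inclusion also holds for $j=0$.

Write $W_0=W-W(0)$. In phase $j$, every node satisfies $|\hat W(z)-W_0(z)|\le\epsilon_j$. By (1), on each $Q\in\mathcal Q_j$ the function $W_0$ is within $C_{\rm T}\epsilon_j$ of some $P\in\mathcal P$. For $x\in H_Q$, the definition of $H_Q$ gives
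$$|\hat W_Q(x)-W_0(x)|\le\sum_k|\hat W(z_{Q,k})-P(z_{Q,k})|+|P(x)-W_0(x)|\le C_0\epsilon_j.$$
The sets $H_Q$ cover $\mathcal M_{j-1}$, which contains $\{\Delta\le\epsilon_j\}$ by induction. Hence $|\hat W^\star-\max W_0|\le C_0\epsilon_j$. Both inclusions in (6) now follow from the threshold defining $\mathcal M_{j,Q}$.

Finally, $(4C_0+1)\epsilon_j\le\epsilon_{j-1}$. So $\mathcal M_j\subseteq\mathcal M_{j-1}$, and the algorithm does not stop early. Taking $j=J$ gives $\Delta(\hat x)\le\epsilon$.

**Step 2: Cost of a phase.** Phase $j$ has at most $Cr_{i+1}^{-d}\le C'r_i^{-d}$ arcs of level $i$. By Corollary 3, each uses $\tilde O((r_i^\nu/\epsilon_j)^\alpha\epsilon_j^{-2})$ comparisons. These two counts hold on every sample path. By (6), each such comparison incurs regret at most $Cr_i^\nu$; for $i=0$ we use $\Delta\le2B$. The number of comparisons and the regret at level $i$ are therefore
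$$\tilde O\big(\epsilon_j^{-2-\alpha}r_i^{\alpha\nu-d}\big)\qquad\text{and}\qquad\tilde O\big(\epsilon_j^{-2-\alpha}r_i^{(\alpha+1)\nu-d}\big).$$
A power of $r_i\in[r_j,1]$ is largest at an endpoint. Since $r_j=\epsilon_j^{1/\nu}$, these quantities are $\tilde O(\epsilon_j^{-p_{\rm S}})$ and $\tilde O(\epsilon_j^{1-p_{\rm C}})$. Sum over $i<j\le J$, using $J=O(\log(2/\epsilon))$ and $\epsilon_J\ge c\epsilon$.

**Step 3: Tuning.** Set $\delta=1/T$. For cumulative regret, take $\epsilon=T^{-1/p_{\rm C}}$. Whether or not the algorithm returns by round $T$,
$$\mathbb E\,R(T)\le\tilde O(\epsilon^{1-p_{\rm C}})+T\epsilon+2B.$$
For simple regret, take $\epsilon=\tilde O(T^{-1/p_{\rm S}})$ large enough that it returns within $T$ rounds. Then $\mathbb E\,\Delta(\hat x)\le\epsilon+2B/T$. ∎

## C Proofs of the Lower Bounds

### C.1 Hiding a Welfare Slope

A *signed population* is a finite signed measure $\mu$ on functions $\phi:[0,1]\to\mathbb R$, with total variation $\|\mu\|$. Define
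$$W_\mu(z)=\int\phi(z)\,d\mu,\qquad D_\mu(z,z')=\int S\big(\phi(z)-\phi(z')\big)\,d\mu.$$
In all constructions below, $D_\mu$ depends only on $u=z-z'\in[-1,1]$, and we write $D_\mu(u)$. Let $\delta_t$ be the point mass at the function $z\mapsto tz$, and let $U$ be uniform on $[0,2\pi]$. Set
$$M(h)=\begin{cases}h^{-\beta},&\nu>1/3,\\ \log(1/h),&\nu=1/3,\\ 1,&\nu<1/3.\end{cases}$$

**Lemma 10.** *For every $0<h\le1/2$ there is a signed population, supported on a $\nu$-Hölder ball whose radius depends only on $\nu$, such that*
$$W_\mu(z)=z,\qquad\sup|D_\mu|\le Ch,\qquad\|\mu\|\le CM(h).$$
*If $\nu<1/3$, one can take $D_\mu\equiv0$.*

*Proof for $\nu\le1$.* Let $\psi(t)=\cos t+\sin2t$. The increment $\psi(U+u)-\psi(U)$ has the law of
$$-2\sin(u/2)\sin U+2\sin u\cos2U.$$
Its mean is zero. Since $\mathbb E[\sin^2U\cos2U]=-1/4$ and the other cubic terms have mean zero, its third moment is
$$-6\sin^2(u/2)\sin u=-3\big(\sin u-\tfrac12\sin2u\big).$$
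For $0<A\le1$, the function $K_A(u)=\mathbb E\,S(A\psi(U+u)-A\psi(U))$ is smooth, odd and $2\pi$-periodic. Expanding $S$ gives
$$K_A(u)=\frac{A^3}4\big(\sin u-\tfrac12\sin2u\big)+O(A^5),$$
where the remainder bound holds in the $C^3$ norm. Write $K_A(u)=\sum_{n\ge1}a_n(A)\sin(nu)/n$. The remainder contributes $O(A^5n^{-2})$ to $a_n(A)$. So there is $A_0\in(0,1]$ such that, for $A\le A_0$,
$$a_1(A)\ge A^3/8,\qquad\sum_{n\ge2}|a_n(A)|\le(1+CA^2)\,a_1(A).\tag{7}$$

For $k\ge1$, let $A_k=A_0k^{-\nu}$, and let $\rho_k$ be the law of $z\mapsto A_k\psi(kz+U)$. These functions lie in a fixed Hölder ball. Moreover $W_{\rho_k}=0$ and $D_{\rho_k}(u)=K_{A_k}(ku)$.

Start from $\mu_0=\delta_1$. On $[-1,1]$, the function $D_{\mu_0}=S$ agrees with a smooth, odd, $2\pi$-periodic function. Thus, for $j=0$,
$$D_{\mu_j}(u)=\sum_{k\ge2^j}b_k^{(j)}\frac{\sin ku}k,\qquad\|b^{(j)}\|_1<\infty.\tag{8}$$
Given (8), define
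$$\mu_{j+1}=\mu_j-\sum_{2^j\le k<2^{j+1}}\frac{b_k^{(j)}}{k\,a_1(A_k)}\,\rho_k.$$
The term indexed by $k$ removes frequency $k$. For each $n\ge2$, it adds $-b_k^{(j)}a_n(A_k)/a_1(A_k)$ to the coefficient at frequency $nk\ge2^{j+1}$. So (8) holds for $j+1$, and (7) gives
$$\|b^{(j+1)}\|_1\le(1+C4^{-\nu j})\,\|b^{(j)}\|_1.$$
The product of these factors converges, so $\|b^{(j)}\|_1\le C$ for all $j$. Consequently,
$$W_{\mu_j}(z)=z,\qquad\sup|D_{\mu_j}|\le C2^{-j},\qquad\|\mu_{j+1}-\mu_j\|\le C2^{(3\nu-1)j}.$$
Take $j=\lceil\log_2(1/h)\rceil$ and sum the last bound. If $\nu<1/3$, the sequence converges in total variation, and its limit has $W_\mu(z)=z$ and $D_\mu\equiv0$. ∎

*Proof for $\nu>1$.* Let $t,A\in[0,1]$ and $\omega\ge0$ satisfy $A\omega^\nu\le1$. Define
$$\sigma(t,A,\omega)=\mathrm{Law}\big(z\mapsto tz+A\cos(\omega z+U)\big)-\delta_t.$$
It is supported on a fixed Hölder ball, has total variation at most $2$, and has $W_\sigma=0$.

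The increment of the cosine term is symmetric, is bounded by $2A$, and has variance $A^2(1-\cos\omega u)$. Also,
$$\tfrac12[S(v+y)+S(v-y)]-S(v)-\tfrac12S''(v)y^2=O(|v|y^4),$$
because the left side vanishes at $v=0$ and its derivative in $v$ is $O(y^4)$. Hence
$$D_{\sigma(t,A,\omega)}(u)=\tfrac12A^2S''(tu)(1-\cos\omega u)+O(tA^4).\tag{9}$$
We combine three pieces.

First, let $\mu_1=4h^{-2\nu}\,\mathbb E_\omega\,\sigma(1,h^\nu,\omega)$, with $\omega$ uniform on $[0,1/h]$. By (9) and $|S''(u)|\le C|u|$,
$$D_{\mu_1}(u)=2S''(u)\Big(1-\frac{h\sin(u/h)}u\Big)+O(h^{2\nu})=2S''(u)+O(h).$$

Second, $2S''(u)/u$ is smooth and even, with value $-1$ at zero. Extend it from $[-1,1]$ to a smooth, even, $2\pi$-periodic function. This gives
$$2S''(u)=-u+\sum_{k\ge1}\theta_k\,u(1-\cos ku),$$
where $\theta_k$ decays faster than any power of $k$. By (9),
$$D_{\sigma(\sqrt h,\sqrt h,k)}(u)=-\tfrac14h^{3/2}u(1-\cos ku)+O(h^{5/2}),$$
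uniformly in $k$. Let
$$\mu_2=4h^{-3/2}\sum_{k\le h^{-1/(2\nu)}}\theta_k\,\sigma(\sqrt h,\sqrt h,k).$$
The omitted coefficients have absolute sum $O(h)$, so $D_{\mu_1+\mu_2}(u)=-u+O(h)$.

Third, let $\mu_3=h^{-1/2}\delta_{\sqrt h}$. Then $W_{\mu_3}(z)=z$ and $D_{\mu_3}(u)=u+O(h)$.

The sum $\mu=\mu_1+\mu_2+\mu_3$ has $W_\mu(z)=z$, $\sup|D_\mu|\le Ch$ and $\|\mu\|\le Ch^{-2\nu}$. ∎

### C.2 Proof of Theorem 6

All response probabilities lie in $[s(-2B),s(2B)]$. For populations with mean responses $D$ and $D'$, the chain rule therefore bounds the divergence between the laws of the interaction by
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le C\,\mathbb E\sum_{t=1}^T(D-D')(x_t,x_t')^2.\tag{10}$$

**Step 1: Two peaks and a valley.** Take $\mu$ from Lemma 10 with $h$ small, and set $\mu'=\mu-(D_\mu(1)/S(1))\,\delta_1$. Then
$$D_{\mu'}(\pm1)=0,\qquad\sup|D_{\mu'}|\le Ch,\qquad W_{\mu'}(z)=az\ \text{ with }a\ge1/2.$$
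Let $\epsilon=c/M(h)$, with $c$ small enough that $\epsilon\|\mu'\|\le1/2$. Writing $x^{(1)}$ for the first coordinate of $x$, put
$$\zeta(x)=\chi(3x^{(1)}-1),\qquad v(x)=x^{(1)}(1-x^{(1)}).$$
Define two populations $\pi_\pm$ as follows.

- With probability $1/2$, the utility is $-v$.
- With probability $\epsilon\|\mu'\|$, draw $\phi$ from $|\mu'|/\|\mu'\|$ and use the utility $\pm\frac{d\mu'}{d|\mu'|}(\phi)\,\phi\circ\zeta$.
- Otherwise the utility is zero.

Composition with the fixed smooth map $\zeta$ preserves Hölder balls up to a constant. So these utilities lie in $\mathcal F_\nu(B_0)$ for some $B_0(\nu)$. Because $S$ is odd,
$$W_\pm=-\tfrac12v\pm a\epsilon\zeta,\qquad(D_+-D_-)(x,x')=2\epsilon D_{\mu'}\big(\zeta(x)-\zeta(x')\big).$$
The gaps are $\Delta_+=v/2+a\epsilon(1-\zeta)$ and $\Delta_-=v/2+a\epsilon\zeta$. In particular, $\Delta_++\Delta_-\ge\epsilon/2$ everywhere.

Call $\{1/3<x^{(1)}<2/3\}$ the valley. Outside it $\zeta\in\{0,1\}$, so a comparison with both actions outside has the same law under $\pi_+$ and $\pi_-$. Inside it both gaps are at least $1/9$, so any other comparison costs regret at least $1/18$. By (10),
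$$\mathrm{KL}(\mathbb P_+\|\,\mathbb P_-)\le C\epsilon^2h^2\min\{T,\ \mathbb E_+R(T)\}.\tag{11}$$

**Step 2: Testing.** If this divergence is at most $1/2$, Pinsker's inequality shows that $\mathbb P_+\wedge\mathbb P_-$ has mass at least $1/2$. Integrating $\Delta_++\Delta_-\ge\epsilon/2$ against that measure gives
$$\max_\pm\mathbb E_\pm\Delta_\pm(\hat x)\ge\epsilon/8,\qquad\max_\pm\mathbb E_\pm R(T)\ge T\epsilon/8.\tag{12}$$

Suppose $\nu>1/3$, so that $\epsilon^2h^2\asymp\epsilon^{2+\alpha}$. Choosing $h$ so that $\epsilon$ is a small multiple of $T^{-1/(2+\alpha)}$ gives simple regret $\Omega(T^{-1/(2+\alpha)})$. For every small $h$, (11) and (12) also give
$$\max_\pm\mathbb E_\pm R(T)\ge c\min\{\epsilon^{-2-\alpha},\ T\epsilon\}.$$
Choosing $\epsilon\asymp T^{-1/(3+\alpha)}$ gives cumulative regret $\Omega(T^{1-1/(3+\alpha)})$.

Suppose $\nu\le1/3$, and take $h=1/T$. The divergence tends to zero, and (12) gives the bounds in parts 2 and 3. If $\nu<1/3$, starting from $D_\mu\equiv0$ makes $D_+=D_-$, while the welfare maximizers lie on opposite faces of the cube.

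**Step 3: The dimension-dependent term.** This is the standard bump argument, and it uses single-utility populations. Split $\mathcal X$ into $n^d\ge4$ equal cubes. Let $f_i$ be a rescaled copy of a fixed smooth nonnegative bump, supported in the interior of cube $i$, with height $\eta=cn^{-\nu}$. For small $c$, each $f_i$ lies in $\mathcal F_\nu(B)$.

Let $\mathbb P_i$ correspond to $f_i$, and $\mathbb P_0$ to the zero utility. Each comparison touches at most two supports, so (10) gives $\sum_i\mathrm{KL}(\mathbb P_0\|\,\mathbb P_i)\le C\eta^2T$. Take $n=\lceil C'T^{1/(2\nu+d)}\rceil$ with $C'$ large. By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P_i$ and $\mathbb P_0$ is at most $1/4$. The average of $\mathbb P_i(\hat x\in\operatorname{supp}f_i)$ is then at most $n^{-d}+1/4\le1/2$. Hence some $f_i$ has expected simple regret at least $\eta/2=\Omega(T^{-\nu/(2\nu+d)})$.

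Recommending one of the $2T$ played actions uniformly at random has expected simple regret $\mathbb E\,R(T)/T$. So the worst-case cumulative regret is $\Omega(T^{(\nu+d)/(2\nu+d)})$. Together with Step 2, this proves part 1. ∎

## D Proof of Corollary 7

The Matérn RKHS consists of restrictions of functions in the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm. For non-integer $\nu$, the Sobolev embedding theorem places its ball inside $\mathcal F_\nu(CB)$. Constants here may also depend on the kernel.

**Upper bounds.** For non-integer $\nu>1$, apply Theorem 5 with $\alpha=1/\nu$.

For $\nu<1$ we have $q=0$. Every nonempty $\mathcal M_{j,Q}$ then equals $Q$, so ArcElim can use one hub per cube and straight arcs. It suffices to prove Theorem 2 for straight arcs with $\alpha=1/\nu$, taking the supremum in the bias over the RKHS ball. The proof of Theorem 5 then applies unchanged.

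The Matérn kernel restricted to a line is the one-dimensional Matérn kernel. Hence the restriction of $f$ to a segment extends to a function of bounded norm in $H^{\nu'+1/2}(\mathbb R)$, where $\nu'=\min(\nu,1/2)$. By Morrey's inequality, its oscillation on an interval $I$ is at most $C|I|^{\nu'}$ times its $H^{\nu'+1/2}(I)$ seminorm. The squares of these seminorms over intervals with disjoint interiors sum to at most the squared seminorm on $\mathbb R$. A straight arc traverses its segment monotonically, so for every $t$,
$$\sum_{k\in\mathbb Z}\big|g(t+(k+1)h)-g(t+kh)\big|^2\le C(rh)^{2\nu'}.$$
Each increment is also at most $C(rh)^\nu$ by (1). Averaging over $t\in[0,h]$ and using (2) gives
$$|\Psi(h)/h-G|\le C(rh)^{\nu+2\nu'}\le Cr^\nu h^{2\nu},$$
since $2\nu'\ge\nu$. Taking $h=c(\epsilon/r^\nu)^{1/(2\nu)}$ gives the required rule.

For integer $\nu$, the RKHS embeds in the Matérn RKHS of every smaller smoothness. The upper bounds follow with an arbitrarily small loss in the exponent.

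**Lower bounds.** A bump of width $1/n$ and height $cn^{-\nu}$ has $H^{\nu+d/2}$ norm $O(c)$. So Step 3 of Appendix C.2 applies within the RKHS ball, and it gives the lower bounds in parts 1 and 2.

For part 3, take an integer $k\ge\nu+d/2$. The set $\mathcal F_k(B_0(k))$ is bounded in $H^k(\mathcal X)$, and hence lies in a sufficiently large RKHS ball. Theorem 6 gives cumulative regret $\Omega(T^{(2k+1)/(3k+1)})$, and this exponent exceeds $2/3$. ∎
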